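# Federated Bandits and Reinforcement Learning under Unknown Drift with Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fixed environment, $N$ federated bandit learners can match the regret of a centralized learner with $\tilde O(N)$ messages. Deployed environments drift, however, and a change may be costly for the group while being invisible to every single client. We determine, up to logarithmic factors, how much communication is needed in that case. We give a black-box reduction from batched single-agent algorithms, which covers multi-armed, linear and contextual bandits and tabular reinforcement learning. Over $T$ steps with an unknown number $L$ of stationary segments, it attains the centralized dynamic regret $\tilde O(\sqrt{LNT}+NL)$ with $\tilde O(NL)$ messages. It also adapts to unknown total variation, and a variant handles multi-armed bandits with arbitrarily heterogeneous clients. Conversely, $NL/8$ messages are no better than none, and $Q\ge L$ communication rounds force regret $\tilde\Omega(NL\sqrt{T/Q})$, which our protocol matches. Hence protocols that involve all clients in every communication round need $\tilde\Omega(N^2L)$ messages for centralized regret when $T\ge100NL$.

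## I. Introduction

In federated sequential learning, $N$ clients work on one task and pool their experience through a server. For stationary bandits, pooling lowers the total regret from order $N\sqrt T$ to order $\sqrt{NT}$ at the cost of only $\tilde O(N)$ messages [1]. Such protocols speak less and less often as their estimates settle, which is unsafe under *concept drift*. Algorithms that adapt to unknown drift do the opposite. They keep launching tests, and a server that runs those tests communicates polynomially often in $T$ [2], [3]. This paper answers the following question.

*How much communication is needed to retain the centralized regret when the environment changes an unknown number of times?*

| Reference | Setting | Drift | Total regret | Messages |
|---|---|---|---|---|
| [1] | bandits | none | $\sqrt{NT}$ | $N$ |
| [2], run by each client alone | bandits, RL | unknown | $N\sqrt{LT}$ | $0$ |
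| [3] | convex losses | unknown | $N\sqrt{LT}$ | $NT$ |
| **Theorem 1** | bandits, RL | unknown | $\sqrt{LNT}$ | $NL$ |
| **Theorem 2** | heterogeneous bandits | unknown | $\sqrt{LNT}$ | $NL$ |
| **Theorem 3** | two arms | known | $\Omega(N\sqrt{LT})$ | at most $NL/8$ |

*Table I. Bounds for $NL\le T$, omitting logarithms and problem-size factors.*

An example shows the difficulty and our solution. Suppose an arm becomes better by $\gamma$ for $\ell$ steps, where $m=1/(\gamma^2\ell)$ lies between $1$ and $N$. No client can see this alone, but a cohort of $m$ clients can. A budget of $N$ messages pays for only $N/m$ such checks, so most short changes will be missed. If the checks occur at random times, however, the missed changes cover only about an $m/N$ fraction of the horizon. Their number $J$ thus satisfies $J\ell\lesssim mT/N$, and their cost is
$$JN\gamma\ell=JN\sqrt{\ell/m}\lesssim\sqrt{JNT}.$$
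This is the regret that $J$ changes may cause anyway.

Our contributions are the following.

1. We give a reduction that randomizes over both the duration of a test and the size of its cohort. It attains the centralized regret with $\tilde O(N)$ messages per change, without knowing the drift.
2. We obtain the same rates for multi-armed bandits with heterogeneous clients, where a change may affect any subset of them.
3. We prove matching lower bounds for messages and for communication rounds. Two changes already raise the number of rounds needed from logarithmic to $\tilde\Omega(N)$. Optimal communication therefore requires partial client participation.

Section II reviews earlier work and Section III states the problem. Section IV describes the protocol and Section V gives the results. The proofs are in the appendices.

## II. Related Work on Drift and Communication in Sequential Learning

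For one learner, Besbes et al. [4] identified the rate $V^{1/3}T^{2/3}$ under total variation $V$. Auer et al. [5] and Chen et al. [6] obtained optimal rates without knowledge of the drift by scheduling exploration at random. Wei and Luo [2] turned this into a black-box reduction with fresh instances at all scales and two tests. We use their block structure, their regret decomposition, and their square-root sampling rate for single-client tests. We build the reference value from observed performance, as Wang [7] and Ganguly and Aggarwal [3] do, so the base algorithm need not be optimistic. The protocol of [3] runs the tests of [2] at a federated server and contacts every client in every step.

In stationary environments, low-communication protocols are known for homogeneous bandits [1], heterogeneous bandits [8] and reinforcement learning [9]. Theorem 3 extends the stationary $\Omega(N)$ lower bound of [1]. Non-stationary multi-agent bandits on networks are studied in [10], [11]. With full information, Kamp et al. [12] tie communication to the loss incurred, and Kanade et al. [13] communicate on randomly chosen blocks to control static regret.

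We know of no earlier protocol that attains the centralized dynamic regret under bandit feedback with communication polylogarithmic in $T$ per change. The new ingredients are the cohort schedule and its analysis, the telescoping argument for heterogeneous clients, and the lower bound on rounds.

## III. Problem Formulation

An oblivious adversary fixes environments $\nu_1,\dots,\nu_T$. In step $t$, client $i$ chooses a possibly randomized policy $\pi_{i,t}\in\Pi$ and privately receives an independent draw from $\nu_t(\pi_{i,t})$. This feedback includes a reward in $[0,1]$ with mean $f_t(\pi_{i,t})$. In reinforcement learning, a step is an episode and the reward is the normalized return. With $f_t^*=\sup_\pi f_t(\pi)$, the dynamic regret is
$$\mathrm{Reg}=\sum_{t=1}^T\sum_{i=1}^N\big(f_t^*-f_t(\pi_{i,t})\big).$$

All parties share a clock. Between steps they may exchange any finite number of messages, and any party may speak first. A message passes between the server and one client, so a broadcast costs $N$ messages. A gap between steps in which some message is sent is a *communication round*. Our lower bounds allow unlimited message length and shared randomness.

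**Definition 1 (Drift).** Let $L=1+|\{t:\nu_{t+1}\ne\nu_t\}|$. A *drift measure* is a sequence $\Delta_t\ge\sup_\pi|f_{t+1}(\pi)-f_t(\pi)|$ that vanishes when $\nu_{t+1}=\nu_t$. Put $\Delta_{[t_1,t_2]}=\sum_{t=t_1}^{t_2-1}\Delta_t$ and $\Delta=\Delta_{[1,T]}$. The *total variation* is $V=\sum_t\sup_\pi|f_{t+1}(\pi)-f_t(\pi)|$.

Fix $\delta\in(0,1)$, and let $\delta_0=\delta/(7T^2)$ and $\Lambda=\ln(1/\delta_0)$. The notation $\tilde O$ hides powers of $\log(NT/\delta)$, and of $\log K$ when there are $K$ arms.

**Requirement 1 (Batched base algorithm).** For each $s\le NT$ there is a single-agent algorithm $\mathcal A(s)$ that makes $s$ plays in at most $B$ batches. The batch sizes depend only on $s$. Each batch uses one policy, chosen from the feedback of earlier batches. For all fixed $t_1\le\dots\le t_s$, if play $j$ is answered by $\nu_{t_j}$, then with probability at least $1-\delta_0$,
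$$\sum_{j=1}^s\big(f^*_{t_j}-f_{t_j}(\pi_j)\big)\le\sqrt{cs}+s\,\Delta_{[t_1,t_s]}.$$
By enlarging $c$, we assume $c\ge\max\{B,\Lambda\}$.

**Remark 1.** A guarantee for stationary environments suffices. With $\Delta_t=\mathbf 1\{\nu_{t+1}\ne\nu_t\}$, the inequality is trivial whenever a change occurs.

## IV. Algorithmic Framework

The protocol takes a power of two $n\le N$, the desired speed-up. A *type* is a pair $(m,\ell)$ of powers of two with $m\le n$ and $\ell\le T$. There are $W=(1+\log_2n)(1+\lfloor\log_2T\rfloor)$ types.

Time is cut into *frames* of $W$ steps, with one *slot* for each type, so different types never compete for a step. The fewer than $W$ leftover steps are played arbitrarily. Lengths of intervals are measured in frames. The accuracy of a type is
$$\varepsilon(m,\ell)=\sqrt{\frac{c}{m\ell}}+\frac B\ell .$$

An *epoch* consists of *blocks* of nominal lengths $H=1,2,4,\dots$ and ends at the first alarm. For a power of two $\ell\le H$, the *windows* of length $\ell$ are the $H/\ell$ consecutive parts of the block of that length.

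> **Algorithm 1: An instance of type $(m,\ell)$ on a window $J$**
>
> 1. Run a fresh copy of $\mathcal A(m\ell)$ on clients $1,\dots,m$, in the slot of this type. A batch of size $z$ takes $\lceil z/m\rceil$ frames, during which all $m$ clients play its policy. Its first $z$ outcomes are then passed to $\mathcal A$. Stop when $J$ ends.
> 2. When a window $U\subseteq J$ ends, let $\bar r_U$ be the average reward, in this slot during $U$, of the first $k_U=\max\{1,m|U|/\ell\}$ clients.
> 3. **Test 1.** Raise an alarm if $\bar r_J>v+7\varepsilon(m,\ell)$.
> 4. **Test 2.** Raise an alarm if $|U|(v-\bar r_U)>6\ell\,\varepsilon(m,\ell)$.
>
> If $k_U\ge2$, those clients report their averages to the server. If $k_U=1$, client 1 evaluates the tests and speaks only to raise an alarm.

> **Algorithm 2: Cohort-Master**
>
> Begin with $H=1$ and repeat the following.
>
> 1. The server broadcasts $H$ and the reference $v$. This cancels all running instances. If $H=1$, there is no reference, and step 3 and all tests are skipped.
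> 2. The server runs the *main instance*, of type $(n,H)$, and broadcasts each of its policies. A client plays the current main policy in every slot in which it has no other work.
> 3. For every other type with $\ell\le H$, each window of length $\ell$ is selected independently with probability $p_{m,\ell}=\min\{1,y_{m,\ell}\}$, where
> $$y_{1,\ell}=\sqrt{\frac{n\ell}{H}},\qquad y_{m,\ell}=\frac{n\ell}{mH}\quad(m\ge2).$$
> An instance, called a *probe*, runs on each selected window. Client 1 selects and runs the probes with $m=1$ by itself. The server handles the others.
> 4. After an alarm, end the block with the current frame and set $H=1$. Otherwise finish the block, let $v$ be the average reward of its main instance, and double $H$.

**Intuition behind the tests.** The gap of a policy is $(f_t^*-v)+(v-f_t(\pi))$. Test 1 controls the first term, because a fresh learner that clearly beats $v$ proves that the optimum has risen. Test 2 controls the second term. It consults clients in proportion to the window length, so each length costs at most $m$ messages. Silent probes use the square-root rate of [2]. Probes that need messages use the square of that rate, so a block contains only about $n/m$ of each type.

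Apart from the policies and feedback of $\mathcal A$, each message holds $O(1)$ numbers. For $K$-armed bandits, every message holds $O(K)$ numbers.

## V. Main Results

We first describe the nearly stationary parts of the horizon. For an interval $I$ of frames, let $\Delta_I$ be the drift over its steps.

**Definition 2 (Calm intervals and rough frames).** An interval $I$ is *calm* if $\Delta_I\le\sqrt{c/(n|I|)}$. Scan the frames in order, extending the current interval as long as it stays calm. A frame that would violate calmness is marked *rough*, and a new interval begins after it.

Subintervals of calm intervals are calm, so every interval without a rough frame is calm. The effective number of segments is
$$M=\min\big\{L,\ 1+(n\Delta^2T/c)^{1/3}\big\}.$$

### A. Base Algorithm Guarantees

**Lemma 1.** For linear bandits with $K$ arms in $\mathbb R^d$, Requirement 1 holds with $B=\lfloor\log_2NT\rfloor+1$, $c=\tilde O(d)$ and $\Delta=2BV$. Multi-armed bandits are the case $d=K$.

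*Proof.* See Appendix A.

By Remark 1, two published algorithms also qualify.

- **Contextual bandits.** Suppose there are $K$ actions, contexts are i.i.d., and a finite class $\mathcal F$ contains the mean reward function. FALCON [15] changes its policy only at times $2^j$. With probability $1-\delta_0$, its regret is $O(\sqrt{Ks\log(|\mathcal F|s/\delta_0)})$. By Azuma's inequality, a bound of the same order holds for the sum of expected gaps.
- **Tabular episodic MDPs.** Suppose there are $S$ states and $A$ actions, episodes have length $h$, and rewards are known. The algorithm of [16] uses $O(h+\log\log s)$ predetermined batches. With probability $1-\delta_0$, its regret is at most $\mathrm{poly}(S,A,h,\log(s/\delta_0))\sqrt s$.

### B. Multi-Scale Analysis

In a block with $H\ge2$, call a window of length $\ell$ *revealing* for type $(m,\ell)$ if it has no rough frame and $f_t^*>v+10\varepsilon(m,\ell)$ at all its steps. For an instance, let $\bar f_U$ be the average of $f_t(\pi)$ over its slots in $U$, where $\pi$ is its current policy.

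**Lemma 2.** With probability at least $1-\delta$, the following hold for every block and type, with $\varepsilon=\varepsilon(m,\ell)$.

(a) On every initial part $U$ of the run of an instance, $\sum(f_t^*-f_t(\pi))\le\ell(\varepsilon+\Delta_U)$, where the sum is over its slots in $U$.

(b) On every window $U$ that an instance completes, $|U|\,|\bar r_U-\bar f_U|\le\ell\varepsilon$.

(c) At most $3\Lambda p_{m,\ell}H/\ell$ instances of the type are started.

(d) At most $\Lambda/y_{m,\ell}$ revealing windows end before the last frame played in the block.

**Lemma 3.** There are at most $M-1$ rough frames. On the event of Lemma 2, there are at most $M$ epochs and $MW$ blocks, and the nominal block lengths sum to at most $2T$.

*Proof of both lemmas.* See Appendix B.

**Interpretation.** Parts (a) and (b) say that a cohort of $m$ clients learns $m$ times faster than one client. Part (d) limits how many improvements can pass unnoticed. Lemma 3 says that every restart is caused by real drift.

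### C. Block Regret Analysis

**Lemma 4.** On the event of Lemma 2, a block of nominal length $H$ in which $j$ rough frames are played has regret
$$\tilde O\Big(N\sqrt{c(j+1)H/n}+BN(j+1)\Big).$$

*Proof.* See Appendix C.

**Interpretation.** Missed changes that one client could see cost $\tilde O(N\sqrt{cH/n})$ in total. Missed changes that only a cohort could see may cost more, but only when $j$ is correspondingly large.

### D. Dynamic Regret and Communication

**Theorem 1.** Under Requirement 1, with probability at least $1-\delta$, Cohort-Master has
$$\mathrm{Reg}=\tilde O\Big(N\sqrt{cMT/n}+BNM\Big)$$
and sends $\tilde O(BNM)$ messages in $\tilde O(BnM)$ communication rounds. It needs no knowledge of $L$ or $\Delta$. For $n>N/2$, the regret is
$$\tilde O\Big(\min\big\{\sqrt{cLNT},\ \sqrt{cNT}+c^{1/3}\Delta^{1/3}(NT)^{2/3}\big\}+BNM\Big).$$

*Proof.* See Appendix D.

Next consider the heterogeneous model of [8]. Client $i$ draws rewards in $[0,1]$ with its own means $f_{i,t}(a)$ for $a\in[K]$. Regret is measured with the average $f_t=\frac1N\sum_if_{i,t}$, and $L-1$ counts the steps at which any client's distributions change.

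**Theorem 2.** For heterogeneous $K$-armed bandits there is a protocol that does not know $L$ and, with probability at least $1-\delta$, has regret $\tilde O(\sqrt{KLNT}+KNL)$ and sends $\tilde O(NL)$ messages of $O(K)$ numbers each.

*Proof.* See Appendix E.

**Interpretation.** For multi-armed bandits, the leading terms are the optimal rates of a single learner that makes all $NT$ plays [2], [4]. A term of order $NL$ is unavoidable, since every client acts blindly in the first step after a change. Taking $\delta=1/(NT)$ gives the same bounds in expectation.

### E. Lower Bounds

Let $\mathcal E(L,\gamma)$ be the set of homogeneous two-armed Bernoulli instances with at most $L$ segments, in which arm 1 has mean $1/2$ and arm 2 has mean $1/2\pm\gamma$.

**Theorem 3 (Messages).** Let $L\le T$ and $\gamma\le\frac16\sqrt{L/T}$. Suppose a protocol sends at most $NL/8$ messages in expectation on every instance of $\mathcal E(L,\gamma)$. Then its expected regret on one of them is at least $\gamma NT/16$. For the largest allowed $\gamma$, this is $N\sqrt{LT}/96$.

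**Theorem 4 (Rounds).** Let $3\le L\le Q\le T/100$ be integers. Suppose a protocol uses at most $Q$ communication rounds in expectation on every two-armed instance with at most $L$ segments. Then its expected regret on one of them is
$$\Omega\Big(NL\sqrt{T/(Q\ln(100N))}\Big).$$

*Proof of both theorems.* See Appendix F.

**Interpretation.** For two arms, $L\ge3$ and $NL\le T/100$, the bounds meet as follows.

- **Messages.** With $NL/8$ messages, the regret has the same order as with none. With $\tilde O(NL)$ messages, it has the centralized order.
- **Rounds.** For $L\le Q\le NL$, the minimax regret is $\tilde\Theta(NL\sqrt{T/Q})$. The upper bound is Theorem 1 with $n=\tilde\Theta(Q/L)$. If $Q/L$ is too small for this, each client runs the protocol alone. The achievable speed-up thus equals the number of rounds per change.
- **Full participation.** Once $N$ exceeds a polylogarithmic threshold, centralized regret needs $\tilde\Omega(NL)$ rounds. If every round involves all clients, it needs $\tilde\Omega(N^2L)$ messages.

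The message bound is also tight for total variation. For an integer $k\in[(V^2T)^{1/3},T]$, apply Theorem 3 with $k$ segments and $\gamma=V/(6k)$. Then $Nk/8$ messages force regret $VNT/(96k)$ on an instance of variation at most $V$. Theorem 1 with $n\asymp k^3/(V^2T)$ matches both quantities up to logarithms whenever $k\le\min\{(NV^2T)^{1/3},\sqrt{VT}\}$.

## VI. Conclusions

Up to logarithmic factors, unknown change points cost no more messages than known ones: about one per client per change. They do cost more communication rounds, so the messages must be spread over time among small cohorts.

Our guarantees assume an oblivious environment and count messages rather than bits. The bound on rounds is shown to be tight for a constant number of arms and in terms of $L$. The optimal number of rounds under unknown variation remains open, as does heterogeneous reinforcement learning.

## References

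[1] Y. Wang, J. Hu, X. Chen and L. Wang. Distributed bandit learning: Near-optimal regret with efficient communication. ICLR, 2020.

[2] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.

[3] B. Ganguly and V. Aggarwal. Online federated learning via non-stationary detection and adaptation amidst concept drift. arXiv:2211.12578.

[4] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.

[5] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.

[6] Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. COLT, 2019.

[7] Y. Wang. On adaptivity in non-stationary stochastic optimization with bandit feedback. arXiv preprint, 2022.

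[8] C. Shi and C. Shen. Federated multi-armed bandits. AAAI, 2021.

[9] Z. Liang, H. Zhang and L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193.

[10] X. Cheng and S. Maghsudi. Distributed consensus algorithm for decision-making in multi-agent multi-armed bandit. arXiv preprint, 2023.

[11] Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824.

[12] M. Kamp, M. Boley, M. Mock, D. Keren, A. Schuster and I. Sharfman. Adaptive communication bounds for distributed online learning. arXiv:1911.12896.

[13] V. Kanade, Z. Liu and B. Radunović. Distributed non-stochastic experts. NeurIPS, 2012.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.

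[16] Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.

[17] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

## Appendix A. Base Algorithm for Linear Bandits: Proof of Lemma 1

We use a version of phased elimination [14, Ch. 22]. Batch $j=0,1,\dots$ has size $2^j$, except that the last is truncated. Let $\mathcal X_j$ be the active arms, starting from all arms.

By the Kiefer–Wolfowitz theorem [14, Ch. 21], some distribution on $\mathcal X_j$ has a second-moment matrix $\Sigma$ with $x^\top\Sigma^{-1}x\le d$ for all $x\in\mathcal X_j$. The inverse is taken on the span of $\mathcal X_j$. Batch $j$ draws its arms $X$ from this distribution and observes rewards $r$.

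Let $\hat f_j(x)$ be the batch average of $x^\top\Sigma^{-1}Xr$, clipped to $[0,1]$. Put $\lambda=\ln(2KB/\delta_0)$ and $\eta_j=3\sqrt{d\lambda/2^j}$. An arm is kept if its estimate is within $2\eta_j$ of the largest.

Before clipping, the estimate is unbiased for the batch average $\bar f_j(x)$ of the true means. Its terms are independent, bounded by $d$, and have second moment at most $d$. By Bernstein's inequality, with probability $1-\delta_0$ we have $|\hat f_j-\bar f_j|\le\eta_j$ on $\mathcal X_j$ in every complete batch. When $2^j<d\lambda$, this holds by clipping.

Let $D$ be the total variation on $[t_1,t_s]$ and let $g=f_{t_1}$, so that $|\bar f_j-g|\le D$. The maximizer of $\bar f_j$ on $\mathcal X_j$ survives. By induction, $\max_{\mathcal X_j}g\ge\max g-2jD$. Every survivor is within $4\eta_j$ of that maximizer under $\bar f_j$. Its gap at any step of $[t_1,t_s]$ is therefore at most $4\eta_j+2(j+2)D$.

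If batch $j+1$ exists, then $2^{j+1}\le s$ and $j+2\le B$. So the regret is at most
$$1+\sum_{j:\,2^{j+1}\le s}2^{j+1}\cdot4\eta_j+2BDs\le60\sqrt{d\lambda s}+2BDs.\qquad\blacksquare$$

## Appendix B. Multi-Scale Analysis: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Condition on the history at the start of the instance or block in question. If an instance is cancelled, continue it with independent virtual feedback. Bounds for the continued run also apply to the part actually played.

(a) Fix $U$. The plays of $\mathcal A(m\ell)$ made during $U$ occur at predetermined steps. Assign all its remaining plays to the last of those steps, and apply Requirement 1. Since gaps are nonnegative, the plays in $U$ have total gap at most $\sqrt{cm\ell}+m\ell\Delta_U$, except with probability $\delta_0$. Every frame other than the last of a batch supplies $m$ plays, and at most $B$ frames are last in their batch. Dividing by $m$ and adding $B$ proves (a).

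(b) Apply the Azuma–Hoeffding inequality to the $k_U|U|$ rewards. Except with probability $2\delta_0$,
$$|U|\,|\bar r_U-\bar f_U|\le\sqrt{\Lambda|U|/(2k_U)}\le\sqrt{c\ell/m}.$$

(c) The number of selected windows is binomial with mean $\mu=p_{m,\ell}H/\ell\ge1$. It exceeds $3\Lambda\mu$ with probability at most $e^{(e-1)\mu-3\Lambda\mu}\le\delta_0$.

(d) Suppose an instance completes a revealing window $J$. Since $J$ is calm, $\Delta_J\le\varepsilon$. Parts (a) and (b) give
$$\bar r_J\ge\min_{t\in J}f_t^*-3\varepsilon>v+7\varepsilon,$$
so Test 1 ends the block. Hence no revealing window that ends before the last frame was selected. If $y_{m,\ell}\ge1$, there are no such windows.

Otherwise, note that the list of revealing windows is determined before the selections are drawn. Its first $\lceil\Lambda/y_{m,\ell}\rceil$ members are all missed with probability at most $\delta_0$.

There are at most $T$ instances, each with at most $T$ initial parts and $2T$ windows. There are at most $T$ pairs of a block and a type. The total failure probability is at most $7T^2\delta_0=\delta$. $\blacksquare$

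**Proof of Lemma 3.** Suppose there are $r$ rough frames. Join each to the calm interval that precedes it. This gives disjoint intervals $I_1,\dots,I_r$, none of them calm. Each contains a change, so $r\le L-1$. By convexity,
$$\Delta\ge\sum_{k=1}^r\sqrt{c/(n|I_k|)}\ge r\sqrt{cr/(nT)}.$$
Together these give $r\le M-1$.

Now consider a frame in a block with $H\ge2$, and suppose the epoch has had no rough frame up to and including it. This part of the epoch is calm and has at least $H$ frames. Its drift is therefore at most $\varepsilon_0:=\varepsilon(n,H)$.

Apply Lemma 2(a) and (b) to the previous main instance, and use $\varepsilon(n,H/2)\le2\varepsilon_0$. For every step $t$ of the epoch so far,
$$f_t^*-6\varepsilon_0\le v\le f_t^*+3\varepsilon_0.$$
Every type in use has $\varepsilon=\varepsilon(m,\ell)\ge\varepsilon_0$. Hence
$$\bar r_J\le\max_{t\in J}f_t^*+\varepsilon\le v+7\varepsilon,\qquad |U|(v-\bar r_U)\le3|U|\varepsilon+2\ell\varepsilon+\ell\varepsilon\le6\ell\varepsilon.$$
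Neither test fires. So every epoch that ends in an alarm contains a rough frame, and there are at most $M$ epochs.

An epoch has at most $W$ blocks. If its last block has nominal length $H$, it has played at least $H$ frames, and its nominal lengths sum to less than $2H$. $\blacksquare$

## Appendix C. Block Regret Analysis: Proof of Lemma 4

A block with $H=1$ costs at most $NW$, so let $H\ge2$. Define the *excess* of a frame $\tau$ by
$$e_\tau=\min\{1,\Delta_{\{\tau\}}\}+\big(\max_{t\in\tau}f_t^*-v\big)_+\le2 .$$
For steps $t,t'$ of this frame and any policy $\pi$, we have $f_t^*-f_t(\pi)\le e_\tau+v-f_{t'}(\pi)$.

The *deficit* $\mathrm{Def}$ of an instance is the sum of $v-f_t(\pi)$ over the slots in which it ran. Gaps are nonnegative, so we may charge every client for the main policy in every slot and charge the probes in addition. The regret of the block is then at most
$$2NW\sum_\tau e_\tau+NW\,\mathrm{Def}(\text{main})+\sum_{\text{probes}}m\,\mathrm{Def}.\tag{1}$$

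**Deficits.** Remove the last frame from the run of an instance. The rest is a disjoint union of at most $\log_2\ell$ windows, each of which passed Test 2. By Lemma 2(b), each has deficit at most $7\ell\varepsilon(m,\ell)$. Thus
$$\mathrm{Def}\le\min\big\{\ell,\ 7W(\sqrt{c\ell/m}+B)\big\}.$$
This bounds the second term of (1) as required.

For $m\ge2$, Lemma 2(c) allows at most $3\Lambda\min\{H/\ell,n/m\}$ probes of a type. The minimum is at most $\sqrt{nH/(m\ell)}$, so these probes contribute $\tilde O(\sqrt{cnH}+Bn)$.

For $m=1$, we have $\mathrm{Def}\le14W\sqrt{c\ell}$. This follows from $\mathrm{Def}\le\ell$ when $\ell\le c$, and from $B\le c$ otherwise. There are at most $3\Lambda\sqrt{nH/\ell}$ such probes, so they contribute $\tilde O(\sqrt{cnH})$. Since $n\le N$, the third term of (1) is also within the claimed bound.

**Excess.** The rough frames and the last frame contribute at most $2(j+1)$. The other frames form at most $j+1$ calm intervals $I$.

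Let $\gamma_I=\min_{t\in I}f_t^*-v$. On $I$ we have $e_\tau\le(\gamma_I)_++2\Delta_I$, and
$$\sum_I|I|\Delta_I\le\sum_I\sqrt{c|I|/n}\le\sqrt{c(j+1)H/n}.\tag{2}$$
It remains to bound $\sum_I|I|(\gamma_I)_+$. Let $\ell_I$ be the length of the longest window inside $I$, so that $\ell_I\le|I|<4\ell_I$.

*Case A:* $\gamma_I\le20\max\{\sqrt{c/(n\ell_I)},B/\ell_I\}$. Then $|I|(\gamma_I)_+\le80(\sqrt{c|I|/n}+B)$, and we sum as in (2).

In the remaining cases, let $s$ be the least power of two with $20\sqrt{c/s}<\gamma_I$. Then $c<s\le n\ell_I$ and $\gamma_I\le29\sqrt{c/s}$.

*Case B:* $s\le\ell_I$. Since $B/s\le c/s\le\sqrt{c/s}$, we have $10\varepsilon(1,s)<\gamma_I$. So $I$ contains at least $|I|/(4s)$ revealing windows of type $(1,s)$. By Lemma 2(d), all intervals with this value of $s$ together contribute at most
$$4s\cdot\Lambda\sqrt{\frac H{ns}}\cdot29\sqrt{\frac cs}=116\Lambda\sqrt{\frac{cH}n}.$$

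*Case C:* $s>\ell_I$. Put $\ell=\ell_I$ and $m=s/\ell\in[2,n]$. Both $10\sqrt{c/s}$ and $10B/\ell$ are below $\gamma_I/2$, so $I$ contains a revealing window of type $(m,\ell)$.

Let $k$ be the number of intervals assigned to this type. Then $k\le j+1$, and Lemma 2(d) gives $k\le\Lambda mH/(n\ell)$. Bounding $k$ by the geometric mean of the two, these intervals contribute at most
$$\sqrt{(j+1)\frac{\Lambda mH}{n\ell}}\cdot4\ell\cdot29\sqrt{\frac c{m\ell}}=116\sqrt{\frac{\Lambda c(j+1)H}n}.$$

Summing over the $W$ types gives $\sum_\tau e_\tau=\tilde O(\sqrt{c(j+1)H/n}+B(j+1))$. Substituting in (1) completes the proof. $\blacksquare$

## Appendix D. Regret and Communication: Proof of Theorem 1

Work on the event of Lemma 2. By Lemma 3, the sums over all blocks satisfy $\sum(j+1)\le M+MW$ and $\sum H\le2T$. Lemma 4 and the Cauchy–Schwarz inequality give the regret bound. The leftover steps add at most $NW$.

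A block contains at most $B+1$ broadcasts. An instance run by the server uses $2m$ messages per batch. It also uses $(\ell/|U|)k_U=m$ messages for each window length that is reported. This is at most $(2B+W)m$ messages in all.

By Lemma 2(c), a block has at most $3\Lambda n/m$ such instances of each type. Client 1 sends at most one alarm. So a block contains $\tilde O(Bn)$ messages besides its broadcasts. It therefore uses $\tilde O(BN)$ messages in $\tilde O(Bn)$ rounds. There are at most $MW$ blocks. $\blacksquare$

## Appendix E. Heterogeneous Clients: Proof of Theorem 2

A small cohort no longer represents the population, so each client compares its rewards with its own past. We link these comparisons across nested cohorts by a telescoping sum, as in multilevel Monte Carlo [17].

### 1. Protocol

In this appendix, $n$ is the power of two in $[N,2N)$, and $W$ is defined from $n$ as before. Set
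$$\Lambda=\ln(20KNT^3/\delta),\quad\sigma(s)=\sqrt{\Lambda/s},\quad\kappa=30W\sqrt\Lambda,\quad x_{m,\ell}=\frac{n\ell}{mH}.$$
The server orders the clients uniformly at random and tells each its rank. Let $C_m$ be the first $\min\{m,N\}$ clients. For $z\in\mathbb R^N$, let $\langle z\rangle_m$ be its average over $C_m$.

A frame now has $3KW$ slots. Each arm has one baseline slot, one slot for each window length, and one for each type. Epochs and blocks are as before, and all arms are active when an epoch starts. A client without other work pulls any active arm.

Each arm has a resolution $s_a$, which equals $nH/2$ while the arm is active. The active set and the resolutions are broadcast at the start of each block. A type is *admissible* for $a$ if $\ell\le H/2$ and $m\ell\le s_a$. A block proceeds as follows.

1. **Baselines.** An active arm is pulled once per frame by all clients. An inactive arm is pulled once per frame by $C_{s_a/H}$ if $s_a\ge H$, and has no baseline otherwise. At the end of the block, these clients store and report their averages $b_i^H(a)$. If $H\ge2$, the server raises an alarm when $|\langle b^H(a)-b^{H/2}(a)\rangle_m|>3\sigma(mH)$ for a cohort $C_m$ all of whose members measured $a$.
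2. **Private probes.** A client whose smallest cohort is $C_m$ selects each window of length $\ell$ with probability $\min\{1,\sqrt{x_{m,\ell}}\}$. In a selected window it pulls, once per frame, each arm for which $(m,\ell)$ is admissible. It raises an alarm if its average differs from $b_i^\ell(a)$ by more than $2\sigma(\ell)$.
3. **Reported probes.** For each type, the server selects each window with probability $\min\{1,x_{m,\ell}\}$. The cohort $C_m$ pulls the admissible arms once per frame and reports its averages. The server raises an alarm if a cohort average differs from $\langle b^\ell(a)\rangle_m$ by more than $2\sigma(m\ell)$.
4. **Elimination.** If there was no alarm, set $\hat f(a)=\langle b^H(a)\rangle_n$ for each active arm, and let $v_H$ be the largest of these values. Deactivate $a$ if $v_H-\hat f(a)>2\kappa\sigma(nH)$. In that case, freeze $\hat f(a)$ and let $s_a$ be the largest power of two $s\le nH$ with $v_H-\hat f(a)\le3\kappa\sigma(s)$.

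If $(m,\ell)$ is admissible for $a$, then all of $C_m$ measured $a$ in the block of length $\ell$. So all the tests are well defined.

### 2. The good event and communication

Draw all rewards in advance. With probability at least $1-\delta$, the following hold.

- **Noise.** For every arm, slot and run of $\ell$ frames, each client's average is within $\sigma(\ell)$ of its mean. The average of each $C_m$ is within $\sigma(m\ell)$ of its mean.
- **Halving.** Let $z_i=f_{i,t}(a)-\beta_i$, where $\beta_i$ averages client $i$'s means for $a$ over one slot in a run of frames. For all such $z$ and all $m<n$,
$$|\langle z\rangle_m-\langle z\rangle_{2m}|\le\sqrt{2\Lambda/m}\,\max_{i\in C_{2m}}|z_i|.\tag{3}$$
This is Hoeffding's inequality for sampling without replacement [18], conditionally on $C_{2m}$. There are at most $KT^3$ such vectors, all deterministic.
- **Selections.** In each block, no party selects more than $3\Lambda$ times its expected number of windows of a type. The two bounds on missed windows in part 4 also hold.

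The selection bounds are proved as in Lemma 2(c) and (d). The total failure probability is at most $12KNT^3e^{-\Lambda}\le\delta$.

Call a frame rough if, at one of its steps, some distribution differs from that of the preceding step. The noise bounds rule out an alarm in an epoch that has had no rough frame. Hence there are at most $L$ epochs and $LW$ blocks.

A block uses $O(N)$ messages for broadcasts, baselines and alarms. It uses $\tilde O(n/m)\cdot2m$ messages for each type of reported probe. The total is $\tilde O(NL)$.

### 3. Reduction to undetected deviations

Blocks with $H=1$ cost $\tilde O(KN)$ each. Fix a block with $H\ge2$ and $j$ rough frames. Write $v=v_{H/2}$ and $\eta_a=\sigma(s_a)\ge\sigma(nH/2)$.

The leading arm always stays active, so the passed baseline tests give $|v_h-v_{h/2}|\le3\sigma(nh)$. Summing this geometric series gives $|v-v_h|\le8\sigma(nh)$ for $h\le H/2$.

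An arm deactivated after the block of length $h$ satisfies $2\kappa\eta_a<v_h-\hat f(a)\le3\kappa\eta_a$ and $\eta_a\ge\sigma(nh)$. Since $\kappa\ge8$,
$$\kappa\eta_a\le v-\hat f(a)\le4\kappa\eta_a\ \ (a\text{ inactive}),\qquad 0\le v-\hat f(a)\le2\kappa\eta_a\ \ (a\text{ active}).$$

Let $d_t$ be the largest value of $|f_t(a)-\hat f(a)|$ among arms for which it exceeds $\kappa\eta_a$, or zero if there is no such arm. Then $f_t^*\le v+\kappa\sigma(nH/2)+d_t$, and
$$f_t^*-f_t(a)\le6\kappa\eta_a+2d_t.\tag{4}$$

Active arms receive $\tilde O(KNH)$ pulls in the block. An inactive arm receives at most $s_a$ baseline pulls and $\tilde O(\sqrt{nHm\ell})$ pulls per admissible type, hence $\tilde O(\sqrt{nHs_a})$ pulls in all. The first term of (4) therefore sums to $\tilde O(K\sqrt{NH})$.

### 4. Bounding the deviations

Remove the rough frames and the last frame. At most $j+1$ intervals $I$ remain, and all means are constant on each. Let $d_t=\gamma_I$ on $I$, and define $\ell_I\le H/2$ as in Appendix C. Intervals with $\gamma_I\le\kappa\sigma(n\ell_I)$ contribute $\tilde O(\sqrt{(j+1)H/n})$ to $\sum_I|I|\gamma_I$.

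For any other interval, let arm $a$ attain $\gamma_I$, and let $s$ be the least power of two with $\kappa\sigma(s)<\gamma_I$. Then $1<s\le\min\{s_a,n\ell_I\}$ and $\gamma_I\le\sqrt2\kappa\sigma(s)$. Put $\ell_0=\min\{s,\ell_I\}$ and $m_0=s/\ell_0$.

Let $z_i^\ell$ be client $i$'s mean for $a$ on $I$, minus the average of its means for $a$ over that arm's baseline slots in this epoch's block of length $\ell$. This is defined whether or not the client measured $a$.

**Claim.** At least one of the following holds.

(i) For some type with $m\ell=s$ and $\ell\le\ell_0$, some $i\in C_m$ has $|z_i^\ell|>4\sigma(\ell)$.

(ii) $m_0\ge2$ and $|\langle z^{\ell_0}\rangle_{m_0}|>4\sigma(s)$.

*Proof.* Suppose both fail, and write $A(m,\ell)=\langle z^\ell\rangle_m$. Then $|A(m_0,\ell_0)|\le4\sigma(s)$, where the case $m_0=1$ uses the failure of (i).

If $C_m$ measured $a$ in the block of length $\ell\ge2$, the baseline test and the noise bounds give
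$$|A(m,\ell)-A(m,\ell/2)|\le(4+\sqrt2)\sigma(m\ell)\le6\sigma(m\ell).\tag{5}$$
Let $h$ be the length of the last completed block in which $a$ was active, so that $s\le nh$. We move from $(m_0,\ell_0)$ to $(n,h)$ in three stages.

1. While $m<n$ and $\ell>1$, move from $(m,\ell)$ to $(m,\ell/2)$ and then to $(2m,\ell/2)$. Here $m\ell=s$. The first move changes $A$ by at most $6\sigma(s)$, by (5). The second changes it by at most $8\sqrt\Lambda\,\sigma(s)$, by (3) and the failure of (i).
2. If $m<n$ still, then $\ell=1$ and $m=s$. Double $m$ until it equals $n$. By (3) and $|z_i^1|\le1$, each move changes $A$ by at most $\sqrt2\sigma(s)$.
3. Now $m=n$ and $\ell=\max\{1,s/n\}\le h$. Double $\ell$ until it equals $h$. By (5), each move changes $A$ by at most $6\sigma(s)$.

There are at most $3W$ moves. Finally, $A(n,h)$ is within $\sigma(nh)\le\sigma(s)$ of $f_t(a)-\hat f(a)$. So $\gamma_I\le(5+24W\sqrt\Lambda)\sigma(s)<\kappa\sigma(s)$, a contradiction. $\square$

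Assign each interval to one case and to the corresponding type.

In case (i), client $i$ would raise an alarm on any window of length $\ell$ in $I$ that it selected. Its smallest cohort is contained in $C_m$, so the arm is admissible and it selects each such window with probability at least $\min\{1,\sqrt{x_{m,\ell}}\}$. For a fixed type, the windows without rough frames that have such a client and arm are determined before the block's selections. Hence at most $\Lambda/\sqrt{x_{m,\ell}}$ of them end before the last frame. The intervals of this type have total length at most $4\ell\Lambda/\sqrt{x_{m,\ell}}=4\Lambda\sqrt{sH/n}$. They contribute $\tilde O(\sqrt{H/n})$.

In case (ii), $I$ contains a window on which a reported probe of type $(m_0,\ell_I)$ would raise an alarm. At most $\Lambda/x_{m_0,\ell_I}$ such windows end before the last frame. The computation in Case C of Appendix C bounds the contribution of the type by $\tilde O(\sqrt{(j+1)H/n})$.

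Each frame contains $3KWN$ pulls. By (4), the block has regret
$$\tilde O\big(K\sqrt{(j+1)NH}+KN(j+1)\big).$$
Over all blocks, $\sum(j+1)=\tilde O(L)$ and $\sum H\le2T/K$. The leftover steps cost $\tilde O(KN)$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

## Appendix F. Lower Bounds: Proofs of Theorems 3 and 4

Consider a *period* of $\ell$ consecutive steps. It is *high* ($+$) or *low* ($-$) according to whether arm 2 has mean $1/2+\gamma$ or $1/2-\gamma$. Condition on everything before its first step and on all random bits of the protocol. For each sign, define:

- $w_\pm$, the expected fraction of the $N\ell$ pulls that are suboptimal;
- $z_\pm$, the expected number of messages sent between steps of the period;
- $q_\pm$, the probability that there is such a message.

**Lemma 5.** (a) If $\gamma\le1/(6\sqrt\ell)$, then $w_-+w_++(z_-+z_+)/N\ge1/2$.

(b) Let $\xi=\ln(100N)$. If $\gamma=1/(20\sqrt{\ell\xi})$, then $w_-+w_++5q_-\ge0.49$.

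*Proof.* Draw each client's table of rewards for the period in advance. The *isolated run* of a party is what it would do if it received no message between steps of the period. For a client, this depends only on its own table. For the server, it is deterministic.

The two laws of one table have relative entropy at most $16\gamma^2\ell$. By Pinsker's inequality, their total variation distance is at most $1/2$. So for each pull of an isolated run, the probabilities of error under the two signs sum to at least $1/2$.

A client that receives no message follows its isolated run. Each message therefore removes at most $\ell$ errors, which proves (a).

For (b), we may assume $q_-\le1/2$, so the server is silent in its isolated run. Let $p_i^\pm$ be the probability that client $i$ speaks in its isolated run. The period is silent exactly when no isolated run speaks. The tables are independent, so $\prod_i(1-p_i^-)=1-q_-$. It follows that
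$$\sum_ip_i^-\le-\ln(1-q_-)\le2q_-.$$

The likelihood ratio of one table is $e^{\lambda Y}$. Here $\lambda=\ln\frac{1+2\gamma}{1-2\gamma}\le8\gamma$, and $Y$ is the number of ones minus the number of zeros for arm 2. The ratio exceeds $2$ only if $Y>1.7\sqrt{\ell\xi}$, whereas $\mathbb E_+Y=2\gamma\ell\le0.1\sqrt{\ell\xi}$. By Hoeffding's inequality, this has probability at most $e^{-\xi}$ in a high period.

Thus $p_i^+\le2p_i^-+1/(100N)$, and $q_+\le4q_-+0.01$. In a silent period all clients follow their isolated runs. Hence $w_-+w_+\ge1/2-q_--q_+$, which proves (b). $\square$

**Proof of Theorem 3.** Use $L$ periods of length $\ell=\lfloor T/L\rfloor$ with independent uniform signs, and keep the last environment until step $T$. Each suboptimal pull costs $\gamma$. If $C$ is the number of messages, Lemma 5(a) gives
$$\mathbb E\,\mathrm{Reg}\ge\gamma N\ell\Big(\frac L4-\frac{\mathbb EC}N\Big)\ge\frac{\gamma N\ell L}8\ge\frac{\gamma NT}{16}.$$
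Some fixed choice of signs attains this average. $\blacksquare$

**Proof of Theorem 4.** Use $G=100Q$ periods of length $\ell=\lfloor T/G\rfloor$, and take $\gamma$ as in Lemma 5(b). Let $k=\lfloor(L-1)/2\rfloor\ge L/4$ and $\phi=k/(2G)\le1/2$.

Call a period *live* if fewer than $k$ earlier periods are high. A live period is high with probability $\phi$, by a fresh coin. All other steps are low. This sequence is drawn independently of the protocol and has at most $2k+1\le L$ segments. By Markov's inequality, each period is live with probability at least $1/2$.

A live period is low with probability at least $1/2$. The bound on rounds therefore gives $\sum\mathbb E[\mathbf 1_{\text{live}}\,q_-]\le2Q$, where the sum is over periods. By Lemma 5(b),
$$\sum\mathbb E\big[\mathbf 1_{\text{live}}(w_-+w_+)\big]\ge0.245G-10Q\ge G/7.$$
In a live period each sign has probability at least $\phi$. Consequently,
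$$\mathbb E\,\mathrm{Reg}\ge\phi\gamma N\ell\cdot\frac G7=\frac{kN}{280}\sqrt{\frac\ell\xi}.$$
The theorem follows from $k\ge L/4$ and $\ell\ge T/(200Q)$. $\blacksquare$
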